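# On Open-loop Robust Controlled Invariants for Monotone Systems with Non-interval Disturbance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wafo Wembe and Saoud showed that a feasible point of a continuous-time monotone system generates an open-loop robust controlled invariant, provided the disturbance set $D$ is an interval. We treat an arbitrary compact $D$, for Lipschitz monotone systems on $\mathbb R^n_{\ge0}$, $n\ge2$, with bounded lower-closed constraints. Their criterion is valid for all such systems exactly when $D$ has a greatest element. We give a modified criterion that is sufficient for every $D$, contains their theorem, and is met by every state that is safe in open loop with a margin $\varepsilon>0$ in the dynamics. We then determine its cost. Whenever $D$ has no greatest element, the worst-case horizon is $\exp(\Theta(\varepsilon^{-(n-1)}))$, against a polynomial horizon otherwise. The lower bound applies to the period of every eventually periodic safe input, however that input is found.

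## 1. Introduction

A robust controlled invariant is a set in which the state can be kept forever, whatever the disturbance. Such sets are the usual certificates of safety (Aubin, 1991; Blanchini and Miani, 2008). For monotone systems (Smith, 1995; Angeli and Sontag, 2003), a finite experiment can produce one: if the worst-case trajectory returns below an earlier state, the input can be repeated. This argument relies on a single worst disturbance. There is none when the disturbance components share a budget, as in a simplex or a Euclidean ball.

**Related work:** In discrete time, Sadraddini and Belta (2016, 2017) built invariants from repeated input sequences, assuming a greatest disturbance. They also proved by a pigeonhole argument that a margin $\varepsilon$ yields such a sequence of length $O(\varepsilon^{-n})$. Saoud and Arcak (2023, Proposition 7) used feasible points with general disturbance sets and obtained invariance under *feedback*. Wafo Wembe and Saoud (2024) proved that, in continuous time, feasibility implies *open-loop* invariance when $D$ is an interval. They give no converse. More recent work synthesizes feedback controllers from trajectory data (Galarza-Jimenez et al., 2026) or from abstractions (Saoud et al., 2026; Sonmez et al., 2026). We know of no earlier converse or horizon bound for open-loop invariance when $D$ has several maximal elements.

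Under Assumptions 1 and 2 below, we improve the theorem of Wafo Wembe and Saoud in three ways.

- We identify the compact sets $D$ for which it holds as stated (Proposition 1).
- We extend it to every compact $D$ and prove a converse for states with positive margin (Theorem 2).
- We show that the horizon in this converse is optimal, up to the constant in the exponent, for every $D$ without a greatest element (Theorem 3).

The last result requires most of the work. The upper bound combines the pigeonhole argument of Sadraddini and Belta with a standard count of lower-closed sets (Moshkovitz and Shapira, 2012). Exponential costs are familiar from finite games with imperfect information (Reif, 1984; Chatterjee et al., 2007). The difficulty here is to produce one in a monotone flow of fixed dimension, against all measurable inputs. Our construction borrows the idea of placing dynamics on an unordered hyperplane from Smale (1976), and that of clocked computation by differential equations from Branicky (1995).

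Sections 2 and 3 fix the setting. Section 4 states the results, and Section 5 gives two examples. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $r^+=\max\{r,0\}$. Maxima and minima of vectors are componentwise. All signals are measurable, and differential relations hold almost everywhere.

### 2.2 Partial orders

Vectors are ordered componentwise. For $A\subseteq\mathbb R^n_{\ge0}$, let ${\downarrow}A=\{x\ge0: x\le a\text{ for some }a\in A\}$. The set $A$ is *lower-closed* if ${\downarrow}A=A$.

Every point of a compact set $D$ lies below a maximal element. Hence $D$ has either a greatest element or at least two maximal elements. In the second case a convex $D$ has at least three, since the midpoint of two maximal elements lies below neither.

### 2.3 Continuous-time control systems

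We consider the system
$$\Sigma:\quad \dot x=f(x,u,d),\qquad x\in\mathbb R^n_{\ge0},\quad u\in U,\quad d\in D,$$
with $n\ge2$ and a state constraint set $X$.

**Assumption 1.** The sets $U$ and $D$ are nonempty compact subsets of Euclidean spaces, and $X\subseteq[0,1]^n$ is lower-closed. The map $f$ is continuous and $1$-Lipschitz in $x$ for $\|\cdot\|$. It satisfies $\|f\|\le1$ for $x\in[0,1]^n$, and $f_i\ge0$ when $x_i=0$.

The constants $1$ only fix the units of state and time.

A *slack* is a bounded scalar signal $w\ge0$. We denote by $\Phi_w(t,x_0,\mathbf u,\mathbf d)$ the solution of $\dot x=f(x,\mathbf u,\mathbf d)+w\mathbf 1$ from $x_0$, and set
$$R_w(t,x_0,\mathbf u)={\downarrow}\{\Phi_w(t,x_0,\mathbf u,\mathbf d):\ \mathbf d:\mathbb R_{\ge0}\to D\}.$$
We write $R_w(t)$ when $x_0$ and $\mathbf u$ are clear. The slack $w=0$ gives $\Sigma$ itself.

## 3. Monotone systems and preliminaries on invariance

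### 3.1 Monotone systems

A vector field is *cooperative* if its $i$-th component is nondecreasing in $x_k$ for all $k\ne i$.

**Assumption 2.** The map $f$ is cooperative in $x$ and nondecreasing in $d$.

This is the Kamke–Müller form of state monotonicity (SM). It gives the comparison principle recalled in Appendix A. The next lemma lets us prescribe the dynamics separately at different maximal disturbances.

**Lemma 1.** Let $a_\sigma$ be finitely many distinct maximal elements of $D$, and let $f^\sigma(x,u)$ be continuous cooperative fields. There is a continuous $f$ satisfying Assumption 2 such that

- $f(\cdot,\cdot,a_\sigma)=f^\sigma$ for every $\sigma$;
- $f(\cdot,\cdot,d)\le f^{\sigma(d)}$ for all $d\in D$, for some Borel map $\sigma(\cdot)$.

Moreover, $f$ inherits any bound, any Lipschitz constant in $x$ or $u$, and the sign condition at $x_i=0$, when these are shared by the $f^\sigma$.

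### 3.2 Preliminaries on invariance

**Definition 1.** A set $K\subseteq X$ is a *robust controlled invariant* if each $x\in K$ admits an input $\mathbf u$ with $\Phi_0(t,x,\mathbf u,\mathbf d)\in K$ for all $\mathbf d$ and all $t\ge0$.

This is the open-loop notion of Wafo Wembe and Saoud (2024). For $\varepsilon\ge0$, the set of states with *margin* $\varepsilon$ is
$$K_\varepsilon=\{x:\ \exists\,\mathbf u\ \ \forall t\ge0,\ R_\varepsilon(t,x,\mathbf u)\subseteq X\}.$$
These sets decrease as $\varepsilon$ grows. An input that witnesses $x\in K_0$ is *safe* for $x$. Its tail is safe for every state it reaches, so $K_0$ is the maximal robust controlled invariant.

**Definition 2** (Wafo Wembe and Saoud, 2024). A point $x_0$ is *feasible* if there are $\mathbf u$ and $T>0$ such that $R_0(t)\subseteq X$ for $0\le t<T$ and
$$R_0(T)\subseteq\bigcup_{0\le t<T}R_0(t).\tag{1}$$

Their theorem states that $\bigcup_{0\le t\le T}R_0(t)$ is then a robust controlled invariant, if $\Sigma$ is SM, $X$ is lower-closed and $D$ is an interval.

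## 4. Feasibility for general disturbance sets

Assumptions 1 and 2 are in force for all systems in this section.

### 4.1 The role of the interval hypothesis

**Proposition 1.** Fix $n\ge2$ and a compact set $D$.

(i) If $D$ has a greatest element, then for every feasible point the set $\bigcup_{0\le t\le T}R_0(t)$ is a robust controlled invariant.

(ii) Otherwise, there is a system with disturbance set $D$ that has a feasible point although $K_0=\emptyset$.

In (1), different disturbances may return to different times $t$. An open-loop controller cannot tell from which time to restart.

### 4.2 Cyclic feasibility and robust controlled invariance

We therefore require a common return time. We also allow a slack, without which no converse holds (Example 2).

**Definition 3.** A point $x_0$ is *cyclically feasible with horizon $T$* if there are an input $\mathbf u$, a slack $w$ and a time $S\in[0,T)$ such that
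$$R_w(t)\subseteq X\quad(0\le t\le T),\qquad R_w(T)\subseteq R_w(S).\tag{2}$$

**Theorem 2.** Let $D$ be any nonempty compact set.

(i) If (2) holds, then $K=\bigcup_{0\le t\le T}R_w(t)$ is a robust controlled invariant. The input that follows $\mathbf u$ on $[0,T)$ and then repeats $\mathbf u|_{[S,T)}$ is safe for $x_0$. If $w\ge\gamma$ for a constant $\gamma\ge0$, then $K\subseteq K_\gamma$.

(ii) Conversely, let $\varepsilon>0$ and $N=\lfloor4/\varepsilon\rfloor+1$. Every $x_0\in K_\varepsilon$ is cyclically feasible, with a slack taking values in $\{\varepsilon/2,\varepsilon\}$ and a horizon
$$T\le4^{N^{n-1}}.$$
If $D$ has a greatest element, one can take $T\le N^n$.

In particular, a state has a positive margin if and only if it is cyclically feasible with a slack bounded away from zero.

**Remark 1.** For $w=0$, the proof of (i) uses only well-posedness, state monotonicity and lower-closedness of $X$. For an interval $D$, feasibility is (2) with $w=0$. So (i) recovers the theorem of Wafo Wembe and Saoud under their own hypotheses. The bound $N^n$ is the continuous-time form of Sadraddini and Belta (2016, Lemma 3), and is included for comparison.

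### 4.3 Length of the horizon

**Theorem 3.** For each $n\ge2$ there are $c_n,\varepsilon_n>0$ with the following property. Let $D$ be compact with no greatest element, and let $0<\varepsilon\le\varepsilon_n$. There is a system with disturbance set $D$, with $U=[0,1]^{n-1}$, with $X$ a polytope and with $f$ also $1$-Lipschitz in $u$, such that:

(i) the point $x_0=\frac12\mathbf 1$ belongs to $K_\varepsilon$;

(ii) every input that is safe for $x_0$ and is $\tau$-periodic from some time on satisfies
$$\tau\ge\exp\big(c_n\,\varepsilon^{-(n-1)}\big);$$

(iii) if $D$ has at least three maximal elements, in particular if $D$ is convex, then (ii) holds with any $x\in X$ in place of $x_0$.

Let $T^*(\varepsilon)$ be the supremum, over all systems with given $n$ and $D$ and all $x_0\in K_\varepsilon$, of the infimal horizon in (2). Since (2) gives a safe input of eventual period $T-S$, Theorems 2 and 3 yield the following dichotomy.

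**Corollary 4.** As $\varepsilon\to0$, with constants depending only on $n$,
$$T^*(\varepsilon)=O(\varepsilon^{-n})\ \text{ if $D$ has a greatest element},\qquad \log T^*(\varepsilon)=\Theta(\varepsilon^{-(n-1)})\ \text{ otherwise}.$$

The exponential cost comes from the absence of measurements, as the next statement shows. Its restart rule is that of Saoud and Arcak (2023).

**Proposition 5.** For every compact $D$, every $\varepsilon>0$ and every $x_0\in K_\varepsilon$, there are $\mathbf u$, $w$ and a positive integer $T\le N^n$ such that $R_w(t)\subseteq X$ on $[0,T]$ and $R_w(T)\subseteq\bigcup_{k=0}^{T-1}R_w(k)$. The following controller then keeps the trajectories from $x_0$ in $X$: play $\mathbf u$ up to $T$, measure the state $x$, restart $\mathbf u$ from an integer $k<T$ with $x\in R_w(k)$, and repeat.

## 5. Examples

**Example 1 (a feasible point without an invariant).** Let $a_1,a_2$ be distinct maximal elements of $D$, and let $e_1,e_2$ be the first two unit vectors of $\mathbb R^n$. Take $X=[0,1]^n$ and $U=\{\frac32e_1,\frac32e_2\}$. Apply Lemma 1 to
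$$f^\sigma(x,u)=\max\{(e_\sigma-u)/10,\,-x\},\qquad\sigma=1,2.$$

Fix any initial state and any input, and let $x^\sigma$ be the trajectory under $\mathbf d\equiv a_\sigma$. Then $\frac{d}{dt}(x^1_1+x^2_2)\ge\frac1{20}$, so one of the two trajectories leaves $X$. Hence $K_0=\emptyset$.

Now take $x_0=\frac12\mathbf 1$ and $T=\frac32$, with $\mathbf u=\frac32e_1$ on $[0,1)$ and $\mathbf u=\frac32e_2$ afterwards. By Lemma 1, every trajectory lies below one whose disturbance takes values in $\{a_1,a_2\}$. Up to time $T$, such a trajectory stays in $[\frac14,\frac34]^n$, where the term $-x$ is inactive. If it uses $a_1$ for a total time $s\in[0,\frac32]$, it ends at
$$x_0+\tfrac1{10}\big[(s-\tfrac32)e_1+(\tfrac34-s)e_2\big].$$
For $s\ge1$, this point lies below $x_0$. For $s\le1$, it lies below $x_0+\frac1{10}[(s-\frac32)e_1+(1-s)e_2]$, which is reachable at time $1$. So $x_0$ is feasible.

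**Example 2 (the slack is needed).** Let $\dot x_1=\frac12-x_1$, $\dot x_2=-x_2$ and $X=\{x\ge0:x_1+x_2\le1\}$. Then $K_{1/4}=X$. If $x_1(0)<\frac12$, the first coordinate increases strictly and (1) fails. Every invariant generated by a feasible point therefore lies in $\{x_2\le\frac12\}$, and a quarter of $X$ is never certified. By Theorem 2, every point of $X$ is cyclically feasible.

## 6. Conclusion

Under Assumptions 1 and 2, cyclic feasibility certifies open-loop invariants for every compact disturbance set and captures every state with positive margin. Its worst-case horizon is polynomial in $1/\varepsilon$ exactly when $D$ has a greatest element. We have not characterized the states of $K_0$ that have no positive margin. The systems in Theorem 3 depend on $\varepsilon$ and are only Lipschitz, and we leave open the optimal horizon for smoother classes.

## Appendix A. Comparison principle

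Let $F(t,x)$ be measurable in $t$, and cooperative and $\lambda$-Lipschitz in $x$, on $\mathbb R^n$ or $\mathbb R^n_{\ge0}$. Let $y,z$ be absolutely continuous with $\dot y\le F(t,y)$, $\dot z\ge F(t,z)$ and $y(0)\le z(0)$. Then $y\le z$ at all later times.

Indeed, put $\mu=\max_i(y_i-z_i)^+$. At almost every time with $\mu>0$, a maximizing index $i$ gives $\dot\mu\le F_i(t,z+\mu\mathbf 1)-F_i(t,z)\le\lambda\mu$. Hence $\mu\equiv0$.

## Appendix B. Proofs

### Proof of Lemma 1

For $\lambda>0$, put $\chi_\sigma(d)=\big(1-\lambda\max_k(a_{\sigma,k}-d_k)^+\big)^+$. This function is continuous and nondecreasing, takes values in $[0,1]$, and equals $1$ at $a_\sigma$.

For large $\lambda$, at most one $\chi_\sigma$ is positive at each point of $D$. Otherwise, compactness would give a point of $D$ above two distinct maximal elements. With $\underline f=\min_\sigma f^\sigma$, define
$$f=\max_\sigma\big[(1-\chi_\sigma(d))\,\underline f+\chi_\sigma(d)\,f^\sigma\big].$$
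This map is nondecreasing in $d$. Minima, maxima and convex combinations preserve cooperativity and the other listed properties. Take for $\sigma(d)$ the index with $\chi_\sigma(d)>0$, or a fixed index if there is none. ∎

### Proof of Theorem 2

**Proof of (i).** Extend $\mathbf u$ and $w$ beyond $T$ by repeating their restrictions to $[S,T)$, and put $\tau=T-S$. Let $\Psi_{s,t}(A)$ be the lower closure of the set reached at time $t$ from $A$ at time $s$, under these signals and all disturbances.

The map $\Psi_{s,t}$ preserves inclusions, and $\Psi_{s,t}({\downarrow}A)=\Psi_{s,t}(A)$ by monotonicity. Since disturbances can be concatenated, $R_w(t)=\Psi_{s,t}(R_w(s))$. For $t\ge S$, periodicity gives $\Psi_{T,t+\tau}=\Psi_{S,t}$, so
$$R_w(t+\tau)=\Psi_{S,t}(R_w(T))\subseteq\Psi_{S,t}(R_w(S))=R_w(t).$$
Thus $R_w(t)\subseteq K\subseteq X$ for all $t\ge0$.

If $x\in R_w(s)$, the input $\mathbf u(s+\cdot)$ with slack $w(s+\cdot)$ keeps all trajectories from $x$ in $K$. By comparison, the same holds with any smaller slack, in particular with $0$ or $\gamma$.

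**Proof of (ii).** Let $\mathbf u$ witness $x_0\in K_\varepsilon$, and put $\delta=\varepsilon/4$. For integers $k\ge0$, the set $A_k=R_\varepsilon(k)\cap\delta\mathbb Z^n$ is a nonempty lower-closed subset of the grid $\delta\{0,\dots,N-1\}^n$.

For an integer $T\ge1$, let $w=\varepsilon$ on $[0,T-1]$ and $w=\varepsilon/2$ on $(T-1,T]$. Then $R_w(t)\subseteq R_\varepsilon(t)\subseteq X$, and $R_w(t)=R_\varepsilon(t)$ for $t\le T-1$. We claim that
$$R_w(T)\subseteq{\downarrow}A_T.\tag{3}$$
Let $y$ be a trajectory with slack $w$, and set $\hat y(t)=y(t)+(t-T+1)\delta\mathbf 1$ on $[T-1,T]$. The Lipschitz condition gives
$$\dot{\hat y}\le f(\hat y,\mathbf u,\mathbf d)+(\varepsilon/2+2\delta)\mathbf 1=f(\hat y,\mathbf u,\mathbf d)+\varepsilon\mathbf 1 .$$
By comparison, $y(T)+\delta\mathbf 1\in R_\varepsilon(T)$. Rounding $y(T)$ up to the grid therefore gives a point of $A_T$, which proves (3).

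A lower-closed subset of the grid is determined by its $N^{n-2}$ planar slices, and each slice by a monotone lattice path. There are thus at most $\binom{2N}{N}^{N^{n-2}}\le4^{N^{n-1}}$ such subsets. Hence $A_S=A_T$ for some $0\le S<T\le4^{N^{n-1}}$, and (3) gives
$$R_w(T)\subseteq{\downarrow}A_S\subseteq R_\varepsilon(S)=R_w(S).$$
If $D$ has a greatest element, so does each $A_k$. There are then at most $N^n$ possible sets $A_k$. ∎

### Proof of Proposition 1

If $D$ has a greatest element, each $R_0(t)$ is the lower closure of one point. Condition (1) then gives $S<T$ with $R_0(T)\subseteq R_0(S)$, and Theorem 2(i) applies. Part (ii) is Example 1. ∎

### Proof of Proposition 5

The unions $A_0\cup\dots\cup A_k$ are nonempty and increase within a set of $N^n$ points. So $A_T\subseteq A_0\cup\dots\cup A_{T-1}$ for some $T\le N^n$, and (3) gives the required inclusion. Under the stated controller, the state lies in $R_w(t)$ whenever $\mathbf u(t)$ is being played. Restarts are at least one time unit apart, so the trajectory is defined for all time. ∎

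### Proof of Theorem 3

We first construct many scalar systems with a common input that can all stay safe only by counting in binary. We then embed them in one $n$-dimensional system, in which the disturbance selects the scalar system to be followed.

**Lemma 2.** There are absolute constants $Q\in\mathbb N$ and $\eta_0\in(0,1]$ such that the following holds for each integer $L\ge2$. There are a set $U_0$ of $8QL$ letters and $m=24L$ functions $g_j:[0,1]\times U_0\to[-1,1]$, which are $\frac12$-Lipschitz in the first variable and satisfy $g_j(0,\cdot)>0$, such that:

(a) there are an input $\mathbf u^*:\mathbb R_{\ge0}\to U_0$ and Lipschitz functions $z_j^*:\mathbb R_{\ge0}\to[0,1]$ with $\dot z^*_j\ge g_j(z_j^*,\mathbf u^*)+\eta_0$ for all $j$;

(b) if $\mathbf u:\mathbb R\to U_0$ is $\tau$-periodic and every equation $\dot z_j=g_j(z_j,\mathbf u)$ has a $\tau$-periodic solution in $[0,1]$, then $\tau\ge2^L$.

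**Proof of Lemma 2.** We call the scalar systems *cells* and construct them on $[-3,4]$. At the end, we map this interval affinely onto $[0,1]$ and slow time by an absolute factor. This gives the stated normalizations and only lengthens periods. In this proof the constants in $O(\cdot)$ are absolute, and $\eta\in(0,1)$ is a small absolute constant fixed in Step 3.

*Step 1: construction.* Put $P=4\pi L$ and choose $Q$ with $2\pi/Q\le\eta/4$. A letter is a triple $(\theta,c,s)$, where $\theta\in\mathbb R/P\mathbb Z$ is a multiple of $2\pi/Q$ and $c,s\in\{0,1\}$.

Take $4L$ frequencies $\omega$: the numbers $l/(2L)$ for $1\le l\le2L$, and $2L$ further copies of $1$. Let $\Gamma(\theta)\in\mathbb R^{16L}$ have the components $\pm\cos\omega\theta$ and $\pm\sin\omega\theta$, whose sum is zero. The $16L$ *clock cells* are
$$g_j=\Gamma_j'(\theta)+|z-\Gamma_j(\theta)|-\eta .$$

Write $|\cdot|_1$ for the mean absolute value of the components. Let $\Delta$ be the distance on $\mathbb R/P\mathbb Z$, truncated at $1$. Then
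$$|\Gamma'(\theta)-\Gamma'(\theta')|_1\le|\Gamma(\theta)-\Gamma(\theta')|_1,\qquad \Delta(\theta,\theta')\le2\pi\,|\Gamma(\theta)-\Gamma(\theta')|_1.\tag{4}$$
The first inequality holds because differentiation permutes the components and multiplies them by $\omega\le1$.

For the second, write $\theta-\theta'=2\pi k+r$ with $k\in\mathbb Z$ and $|r|\le\pi$. The quantity $|\Gamma(\theta)-\Gamma(\theta')|_1$ is at least the mean of $|\sin(\omega(\theta-\theta')/2)|$ over the frequencies. The $2L$ copies of $1$ contribute at least $|r|/(2\pi)$, which suffices if $2L$ divides $k$. Otherwise, $\sin^2(\pi kl/(2L))$ has mean $\frac12$ over $l$, so the other frequencies contribute at least $(1-|r|)^+/4$. The total is then at least $1/(2\pi)$.

The $8L$ *memory cells* are $C(k,c)$ and $B(k,s)$, with position $k\in\mathbb Z/2L\mathbb Z$ and $c,s\in\{0,1\}$. They store carries and bits. Each has $g_j=-z+120\beta(z)$, where $\beta$ depends on the letter. For the letter $(\theta,c,s)$, let $k=\lfloor\theta/2\pi\rfloor$. Put $c'=1$ if $L$ divides $k+1$, and $c'=cs$ otherwise. With $\oplus$ denoting addition modulo $2$, the letter acts as follows.

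| Action | Cells | $\beta(z)$ |
|---|---|---|
| erase | the four cells at position $k-1$ | $0$ |
| test | $C(k,1-c)$ and $B(k,1-s)$ | $(z-1)^+$ |
| write | $C(k+1,c')$ and $B(k+L,s\oplus c)$ | $(4-z)^+$ |
| hold | all others | $(\min\{z-1,4-z\})^+$ |

The positions $k-1,k,k+1,k+L$ are distinct because $L\ge2$. Every clock or memory cell has $g_j>0$ at $z=-3$.

The table implements the recurrence
$$s_{r+L}=s_r\oplus c_r,\qquad c_{r+1}=\begin{cases}1&\text{if }L\mid r+1,\\ c_rs_r&\text{otherwise.}\end{cases}\tag{5}$$
This is binary addition of $1$. The numbers $\nu_i=\sum_{l=0}^{L-1}s_{iL+l}2^l$ satisfy $\nu_{i+1}\equiv\nu_i+1\pmod{2^L}$.

*Step 2: proof of (a).* Solve (5) from $c_0=1$ and $s_0=\dots=s_{L-1}=0$. On the slot $[2\pi r,2\pi(r+1))$, use $\mathbf u^*(t)=(\theta(t),c_r,s_r)$, where $\theta(t)$ is $t$ rounded down to a multiple of $2\pi/Q$.

For the clock cells, take $z_j^*=\Gamma_j(t)$. Since $\Gamma_j$ and $\Gamma_j'$ are $1$-Lipschitz, $\dot z_j^*\ge g_j+\eta/2$.

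For the memory cells, solve $\dot z=g_j+\eta/2$ from $z=0$. These solutions are nonnegative and have three properties:

- a cell at level at most $1$ stays so unless it is written;
- a cell at level at most $4$ stays so unless it is tested;
- a cell at level at most $4$ that is erased for a whole slot ends below $4e^{-2\pi}+\frac12<1$.

Before slot $r$, the only cells at position $r$ that can have been written since their last erasure, or since time $0$, are $C(r,c_r)$ and $B(r,s_r)$. Neither is tested in slot $r$. By induction, tested cells are always at level at most $1$, and all memory cells stay in $[0,4]$.

*Step 3: the clock forces the timing.* Consider a periodic input and periodic solutions as in (b), and assume first that $\tau\ge2$. Let $z$ be the vector of clock cells, $\mu$ the mean of its components, and $E=|z-\Gamma(\theta)|_1$. Then
$$\dot\mu=E-\eta\ge|\mu|-\eta .$$
If $\mu>\eta$ at some time, $\mu$ increases strictly at all later times. If $\mu<-\eta$ at some time, it increases strictly at all earlier times. Periodicity thus forces $|\mu|\le\eta$. Consequently,
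$$\int_IE\le(|I|+2)\eta\quad\text{for every interval }I.\tag{6}$$

Split a period into $\lfloor\tau/2\rfloor$ equal intervals. In the first time unit of each, use (6) to choose a time with $E\le3\eta$. Extending periodically gives times $t_k$, $k\in\mathbb Z$, with gaps in $[1,5]$.

On $[t_k,t_{k+1}]$, put $\varphi_k(t)=\theta(t_k)+t-t_k$ and $q=|z-\Gamma(\varphi_k)|_1$. By (4), $\dot q\le q+2E+\eta$. Gronwall's inequality and (6) give $q=O(\eta)$. Using (4) again,
$$\Delta(\theta(t),\varphi_k(t))\le2\pi E(t)+O(\eta),\qquad t_k\le t\le t_{k+1}.\tag{7}$$
At $t_{k+1}$, the right side is $O(\eta)$. For small $\eta$, we can therefore lift the $\theta(t_k)$ to real numbers $\varphi(t_k)$ with increments $t_{k+1}-t_k+O(\eta)$. These increments are uniquely determined, so they repeat periodically. Linear interpolation gives $\varphi:\mathbb R\to\mathbb R$ with slopes in $[\frac12,2]$ and
$$\varphi(t+\tau)=\varphi(t)+WP\quad\text{for an integer }W\text{ with }1\le W\le2\tau/P.\tag{8}$$

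Define the slots $J_r=\varphi^{-1}([2\pi r,2\pi(r+1)])$. Their lengths lie in $[\pi,4\pi]$. Since $\Delta(\varphi,\varphi_k)=O(\eta)$ on $[t_k,t_{k+1}]$, (6) and (7) give $\int_{J_r}\Delta(\theta,\varphi)=O(\eta)$.

Call $t\in J_r$ *good* if $\lfloor\theta(t)/2\pi\rfloor\equiv r\pmod{2L}$, and *bad* otherwise. At a bad time, either $\varphi(t)$ is within $\sqrt\eta$ of $2\pi\mathbb Z$, or $\Delta(\theta,\varphi)\ge\sqrt\eta$. The bad times of a slot thus have measure $O(\sqrt\eta)$. Fix $\eta$ so that this measure is at most $\frac1{20}$.

*Step 4: the memory forces the count.* A periodic memory cell is nonnegative, because $\dot z\ge-z$. It also satisfies $z\le4$, so $\dot z\ge-4+120\beta(z)$. Call the cell *high* when $z\ge\frac52$.

Consider, during $J_r$, a cell not at position $r-1$. At good times, $\dot z\ge117$ whenever $z\in[2,3]$. From any moment at which the cell is high, $\min\{z,3\}$ therefore loses at most $4\cdot\frac1{20}=\frac15$ during the rest of the slot. This has two consequences.

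1. If the cell reaches $3$, it is high at the end of $J_r$.
2. If the cell is high at the start, it stays above $2$ and is high at the end. Indeed it must reach $3$, since otherwise it would gain at least $117(\pi-\frac1{20})-\frac15>4$.

Some pair $(c,s)$ is used on a set of good times in $J_r$ of measure at least $\frac12$. Let $(c_r,s_r)$ be the lexicographically first such pair. No cell can have $\beta\ge1$ throughout that set, since it would gain at least $60-16\pi>4$ over $J_r$. Hence each cell written by this pair reaches $3$ and ends the slot high. Also, no cell tested by this pair is high at the start of the slot.

The carry cell written in $J_r$ is thus high at the start of $J_{r+1}$. The bit cell $B(r+L,s_r\oplus c_r)$ is still high at the start of $J_{r+L}$, by the second consequence applied to the slots in between. So these cells are not tested by $(c_{r+1},s_{r+1})$ and $(c_{r+L},s_{r+L})$, respectively. This is exactly (5).

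By (8), the sequence $(c_r,s_r)$ has period $2LW$. Hence $\nu_{i+2W}=\nu_i$, so $2^L$ divides $2W$ and
$$\tau\ge WP/2\ge\pi L\,2^L .$$
Finally, a period $\tau<2$ would have a multiple in $[2,4)$, contradicting this bound. This proves Lemma 2. ∎

We now embed these cells in $\mathbb R^n$. From here on, constants depend only on $n$.

**Construction of the fields.** Let $H=\{p\in\mathbb R^n:\sum_ip_i=0\}$, and fix a cubic grid of Euclidean mesh $1$ in $H$. By sweeping a cube row by row, choose a path of distinct, successively adjacent grid points $v_0=0,v_1,\dots,v_m$ with
$$\varrho:=1+\max_j|v_j|=O(m^{1/(n-1)}).$$
Let $I_j$ be the segment from $v_{j-1}$ to $v_j$. Two distinct segments whose indices have the same parity are disjoint grid edges, so they are at distance at least $1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Extend each $g_j$ to $z\in\mathbb R$ by its values at $0$ and $1$. With sums over $1\le j\le m$, define
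$$g(z,p,u)=\sum_j\chi(|p-v_j|)\,g_j(z,u),\qquad\psi(p)=5\sum_j\chi(2|p-v_j|).$$
Put $M=\sup|\nabla\psi|$ and $Z=3+3M$. For $\sigma\in\{0,1\}$, define
$$G^\sigma(p)=\sum_{j\equiv\sigma\ (2)}\chi(\operatorname{dist}(p,I_j))\,(v_j-p),\qquad \ell^\sigma(p)=(Z+2)\sum_{j\equiv\sigma\ (2)}\chi(2\operatorname{dist}(p,I_j)).$$
In each sum at most one term is nonzero. These functions and $\nabla\psi$ are therefore bounded and Lipschitz uniformly in $m$, with $|g|\le1$ and $|G^\sigma|\le\frac32$.

Let also $G^2(p)=-p$. For constants $\Lambda,\alpha>0$ chosen below, set
$$\begin{aligned}
\kappa^\sigma(z,p)&=\nabla\psi(p)\cdot G^\sigma(p)+\tfrac12(\psi(p)-z)-1, &&\sigma=0,1,2,\\
b^\sigma&=\min\{g,\kappa^\sigma\}+\Lambda\big[(z-1)^+-(1-\ell^\sigma(p)-z)^+\big], &&\sigma=0,1,\\
b^2&=-1-\tfrac12z-M|p|.
\end{aligned}$$
For all three modes $\sigma$,
$$b^\sigma\le\min\{g,\kappa^\sigma\}\quad\text{when }0\le z\le1.\tag{9}$$
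Write $\xi\in\mathbb R^n$ as $\xi=p+\alpha z\mathbf 1$ with $p\in H$, and put $F^\sigma(\xi,u)=G^\sigma(p)+\alpha b^\sigma\mathbf 1$. The equation $\dot\xi=F^\sigma$ reads $\dot p=G^\sigma(p)$, $\dot z=b^\sigma$.

**Cooperativity.** Let $\lambda_G$ bound the Lipschitz constants of $G^0$ and $G^1$, and take $\Lambda=n\lambda_G+1$. Let $\lambda_b\ge1$ bound the Lipschitz constants of the $b^\sigma$ in $p$, and take $\alpha=1/(2n\lambda_b)$. For $k\ne i$, almost everywhere,
$$\frac{\partial F^\sigma_i}{\partial\xi_k}\ge\frac{\partial G_i^\sigma}{\partial\xi_k}+\frac1n\frac{\partial b^\sigma}{\partial z}-\frac1{2n}.$$
If $\sigma=2$ or $\ell^\sigma(p)>0$, then $G^\sigma+p$ is locally constant. The first term is then $1/n$, and $\partial_zb^\sigma\ge-\frac12$. If $\ell^\sigma(p)=0$, the first term is at least $-\lambda_G$, and $\partial_zb^\sigma\ge\Lambda-\frac12$. In both cases the right side is nonnegative. The fields $F^\sigma$ are therefore cooperative on $\mathbb R^n$, and they are Lipschitz uniformly in $m$.

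**The system.** Put $h=h_0m^{-1/(n-1)}$ for a small constant $h_0$, and write $x=\frac12\mathbf 1+h\xi$. Define
$$f^\sigma(x,u)=\max\{hF^\sigma(\xi,u),-x\},\qquad X=\Big\{x\in[0,1]^n:\ \sum_ix_i\le n\big(\tfrac12+h\alpha\big)\Big\}.$$
The last inequality means $z\le1$. Choose $h_0$ so that $h\|\xi\|\le\frac14$ and $h\|F^\sigma\|\le\frac14$ on the region $|p|\le\varrho$, $0\le z\le1$. This region then lies in $X$, and $f^\sigma=hF^\sigma$ on it.

Changing the letter changes $f^\sigma$ by at most $2h\alpha$. Place the $O(m)$ letters on a grid in $U=[0,1]^{n-1}$ with mesh of order $m^{-1/(n-1)}$. Then $f^\sigma$ is $\lambda_U$-Lipschitz in $u\in U_0$ for a constant $\lambda_U$. Extend it to $U$ by the McShane-type formula
$$f^\sigma(x,u)=\min_{u'\in U_0}\big[f^\sigma(x,u')+2\lambda_U\|u-u'\|\mathbf 1\big].$$
Let $\hat u$ be the letter nearest to $u$, with ties broken in a fixed order. Since $\|u'-\hat u\|\le2\|u-u'\|$ for all $u'\in U_0$,
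$$f^\sigma(x,u)\ge f^\sigma(x,\hat u)\ge hF^\sigma(\xi,\hat u).\tag{10}$$

Apply Lemma 1 to modes $0$ and $1$, and also to mode $2$ if $D$ has three or more maximal elements. The resulting $f$ satisfies Assumptions 1 and 2, except that its bound and its Lipschitz constants in $x$ and $u$ are a constant $\lambda\ge1$ instead of $1$. We correct this at the end.

**Proof of (i).** Use the input $\mathbf u^*$ of Lemma 2. Fix a disturbance $\mathbf d$, and let $\sigma(t)=\sigma(\mathbf d(t))$ be the dominating mode from Lemma 1. Solve $\dot p=G^{\sigma(t)}(p)$ from $p(0)=0$. Then $|p|\le\varrho$, since $G^0$ and $G^1$ vanish outside this ball and $G^2$ points inward. Put
$$\zeta(t)=\sum_j\min\{5\chi(2|p(t)-v_j|),\,z_j^*(t)\}.$$
This function is Lipschitz, takes values in $[0,1]$, and has $\zeta(0)=0$.

Almost everywhere on the set where $\zeta=\psi(p)$, we have $\dot\zeta=\nabla\psi\cdot G^\sigma=\kappa^\sigma(\zeta,p)+1$. On the open complement, locally $\zeta=z_j^*$ and $|p-v_j|<\frac14$ for some $j$, so $\dot\zeta\ge g(\zeta,p,\mathbf u^*)+\eta_0$. By (9), $\dot\zeta\ge b^\sigma+\eta_0$ in both cases.

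The curve $y=\frac12\mathbf 1+h(p+\alpha\zeta\mathbf 1)$ therefore starts at $x_0$, stays in $X$, and satisfies
$$\dot y\ge f^{\sigma(t)}(y,\mathbf u^*)+h\alpha\eta_0\mathbf 1\ge f(y,\mathbf u^*,\mathbf d)+h\alpha\eta_0\mathbf 1 .$$
By comparison, $x_0$ has margin $h\alpha\eta_0$.

**Proof of (ii) and (iii).** Let $\mathbf u$ be safe for $x$ and eventually $\tau$-periodic. The rounded input $\hat{\mathbf u}$ is also eventually $\tau$-periodic. The disturbance can select any signal $\sigma(t)$ of available modes. By (10) and comparison, the solution of $\dot\xi=F^{\sigma(t)}(\xi,\hat{\mathbf u})$ starting from the point corresponding to $x$ has $z\le1$ at all times.

We first reach a state with $|p|\le\frac18$ and $z\ge-Z$. For $x=x_0$, this holds initially. In case (iii), it holds after mode $2$ has been used long enough, since that mode drives $(p,z)$ to $(0,-2)$.

Now fix $j\in\{1,\dots,m\}$. For $i=1,\dots,j$, use mode $i\bmod2$ for three time units, and afterwards keep the last mode forever. Stage $i$ starts with $p$ within $\frac18$ of $v_{i-1}$. During this stage $\dot p=v_i-p$, so $p$ stays in the convex $\frac18$-neighbourhood of $I_i$. It ends within $\frac98e^{-3}<\frac18$ of $v_i$.

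Throughout these stages $\ell^\sigma=Z+2$, so the $\Lambda$-term vanishes for $-Z-1\le z\le1$. For $z\le-Z$, both $g$ and $\kappa^\sigma$ are nonnegative. Hence $z$ stays in $[-Z,1]$.

After stage $j$, the point $p$ remains within $\frac18$ of $v_j$. There $\psi=5$ and $\nabla\psi=0$, so $\kappa^\sigma\ge1\ge g$. Thus
$$\dot z=g_j(z,\hat{\mathbf u})$$
has a solution in $[-Z,1]$ for all large times.

This equation is scalar and eventually $\tau$-periodic. For large $t_0$, the sequence $z(t_0+k\tau)$ is therefore monotone and bounded. Its limit gives a $\tau$-periodic solution, bounded above by $1$, for the periodic extension of the tail of $\hat{\mathbf u}$. This solution is nonnegative, since $g_j>0$ for $z\le0$. The input is the same for every $j$, so Lemma 2(b) gives $\tau\ge2^L$.

**Normalization.** Divide $f$ by $\lambda$. This restores the constants $1$, multiplies all periods by $\lambda$, and leaves $x_0$ with margin
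$$\frac{h_0\alpha\eta_0}{\lambda}\,(24L)^{-1/(n-1)}.$$
Take the largest $L$ for which this margin is at least $\varepsilon$. For $\varepsilon$ below a constant $\varepsilon_n$, we have $L\ge2$ and $L\log2\ge c_n\varepsilon^{-(n-1)}$, with $c_n>0$ depending only on $n$. This proves Theorem 3. ∎
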